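# No Regret and the Stackelberg Value at Once: Optimal Use of Untrusted Advice Against Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer holding untrusted advice about a no-regret learner would like to earn the Stackelberg value when the advice is right, and to remain no-regret otherwise. Handina et al. (2026) showed that in general no algorithm does both. We show that private randomness and a known bound $r$ on the learner's regret remove this obstacle. In every generic game, one efficient algorithm has expected regret $O(r)$ on every fixed sequence of opponent strategies, and comes within $O(\sqrt{rT})$ of the Stackelberg payoff against every learner that the advice describes. For the usual $r=O(\sqrt T)$, its regret is the optimal $O(\sqrt T)$.

We then determine how far this guarantee extends toward adaptive opponents. If the opponent's play carries at most $k$ bits about the optimizer's, the optimal regret, capped at $T$, is $\Theta(r\sqrt{k+1})$ when the advice includes a simulator, and $\widetilde\Theta(r\sqrt{k+1}+k^2)$ when it is only a payoff matrix.

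## 1 INTRODUCTION

Learning in games offers a player two standard guarantees. A no-regret algorithm does nearly as well as the best fixed action on every sequence of opponent moves. Alternatively, a player who knows that the opponent is a no-regret learner, and knows its payoffs, can commit to one strategy and collect the Stackelberg value (Deng et al., 2019). These prescriptions conflict, because a Stackelberg strategy is usually not a best response to the behavior it induces.

Machine-learned advice makes the conflict concrete. A model may report that the opponent is a learner with certain payoffs, and it may be wrong on either count. Handina et al. (2026) asked for an algorithm that earns the Stackelberg value under accurate advice (*consistency*) and has no regret otherwise (*robustness*). Their main theorem is that none exists in general. They settle instead for weakly dominating some coarse correlated equilibrium.

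The difficulty persists even when the learner's regret rate is known. A fixed sequence can replay what a learner would have done, and so lure a deterministic optimizer into a costly commitment. This leads to our question:

> *Can a no-regret algorithm earn the Stackelberg value against every learner that its advice describes, and how much regret must it accept in return?*

**Contributions.** We show that it can, and we determine the price. Our main tool is a randomized test (Lemma 3.2). Every learner with regret $r$ passes it, a fixed sequence passes with probability at most $e^{-K/8}$, and for $K=O(r^{2/3})$ it lasts only $O(r\sqrt K)$ rounds.

The test yields expected regret $O(r)$ on every sequence, together with a shortfall of $O(\sqrt{rT})$ from the Stackelberg payoff (Theorem 3.3). The shortfall grows linearly with the error of the advice. A variant stays near the Stackelberg value even when the predicted payoffs are arbitrarily wrong (Theorem 3.4).

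We also treat opponents with $k$ bits of adaptivity and prove matching lower bounds (Theorems 3.5 and 3.6). These separate the two forms of advice proposed by Handina et al. When $r=\Theta(\sqrt T)$, a payoff matrix supports both guarantees up to $k=\widetilde\Theta(\sqrt T)$. A simulator supports both exactly when $k=o(T)$.

### 1.1 Related Work

**Online Decision Making with Predictions.** Consistency and robustness are the standard goals for algorithms with advice (Lykouris and Vassilvitskii, 2018), and Li et al. (2024) study them in games. The closest work is Handina et al. (2026), whose model we adopt. They obtain both guarantees only in $2\times2$ games, against learners with low regret on every sufficiently long window. Their impossibility theorem ranges over all sublinear regret rates, so it is compatible with our results.

**No-regret Learning in Games.** An informed optimizer with no robustness requirement has shortfall $O(\sqrt{rT})$, and this rate is essentially optimal (Lin and Chen, 2025; Y. Zhang et al., 2025). Brown et al. (2023) study the tension between reward and regret. They also simulate best-response queries against a learner, multiplying the elapsed time with each query. We use their simulation in Theorem 3.4. B. H. Zhang et al. (2025) identify accumulated negative regret as an obstacle to learning from a learner, and overcome it by running gradient descent on payments to minimize the learner's payoff. The calibration step of our test is their idea in one dimension.

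**Guarantees Against Several Kinds of Opponent.** Powers and Shoham (2004) combine optimality against a target class with safety. Müller et al. (2025) combine regret minimization with minimax play. Qian and Wei (2026) use obliviousness to reconcile static and dynamic bandit regret. Arora et al. (2012, 2018) study policy regret with bounded memory, whereas a learner's memory may be unbounded. We know of no earlier algorithm that, in general games, is no-regret on all sequences and attains the Stackelberg value against all learners with a given regret bound.

## 2 PRELIMINARIES

A game $G=(\mathbf A,\mathbf B)$ has action sets $\mathcal A,\mathcal B$ and payoffs in $[0,1]$. Write $m=|\mathcal B|\ge2$. In each round $t\le T$ the players simultaneously choose $\alpha_t\in\Delta(\mathcal A)$ and $\beta_t\in\Delta(\mathcal B)$, and then observe both. Let
$$\mathrm{Reg}_A(t)=\max_a\sum_{\tau\le t}\big(u_A(a,\beta_\tau)-u_A(\alpha_\tau,\beta_\tau)\big),$$
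and define $\mathrm{Reg}_B(t)$ symmetrically.

**Learner** (Player B). An *$r$-learner* guarantees $\mathrm{Reg}_B(t)\le r$ for all $t\le T$ against every optimizer. Examples are Hedge, gradient ascent and the usual no-swap-regret algorithms. The optimizer knows the bound $r$, which we take to be at least $\sqrt{T\ln(e|\mathcal A|)}$.

**Optimizer** (Player A). The optimizer knows $\mathbf A$ and may use private coins. A *Stackelberg equilibrium* is a pair $(\alpha,b)$ maximizing $u_A(\alpha,b)$ subject to $b$ being a best response to $\alpha$. Its value is $V$. The optimizer's *shortfall* is $VT-\sum_tu_A(\alpha_t,\beta_t)$.

Robustness is measured against the following opponents, who need not be learners.

**Definition 2.1.** For an integer $k\ge0$, an opponent is *$k$-bit* if there is a distribution $Q$ such that, against every deterministic optimizer, the law of $(\beta_1,\dots,\beta_T)$ is at most $2^kQ$.

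This is a bound on maximal leakage (Issa et al., 2020; see also Dwork et al., 2015). Fixed sequences are $0$-bit. An opponent that adaptively selects among $2^k$ sequences is $k$-bit. Every opponent that plays pure actions is $\lceil T\log_2m\rceil$-bit.

### 2.1 Forms of Advice

**Payoff Matrix Prediction.** The optimizer receives a matrix $\hat{\mathbf B}$.

**Simulator Advice.** It may also receive a map from histories to predictions of the next $\beta_t$. The simulator is *exact* if these predictions are correct.

Let $\ell_{\mathbf B}(\alpha,b)=\max_cu_B(\alpha,c)-u_B(\alpha,b)$. Fix $\gamma\in(0,1]$. Call $b$ *inducible* if it beats every other action by at least $\gamma$ at some strategy $\alpha^b$. Let $\mathfrak B_\gamma$ be the set of matrices in which each action $b$ is either inducible or has $\ell(\alpha,b)\ge\gamma$ for all $\alpha$.

**Assumption 2.2.** The advice satisfies $\hat{\mathbf B}\in\mathfrak B_\gamma$.

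This is a quantitative form of Assumption 1 of Brown et al. (2023) for the learner. It can be checked by linear programming, and almost every matrix satisfies it for some $\gamma$.

## 3 THEORETICAL RESULTS

### 3.1 Quality of Advice

The pseudo-metric of Handina et al. evaluates a single recommended strategy. That strategy typically leaves the learner indifferent, so the optimizer must also know in which direction to perturb it. We therefore measure advice by the incentives it predicts.

**Definition 3.1.** Let $\kappa=3/\gamma$. The advice is *$\eta$-accurate* if, at every pair $(\alpha,b)$,
$$\ell_{\mathbf B}\le\kappa(\ell_{\hat{\mathbf B}}+\eta)\qquad\text{and}\qquad\ell_{\hat{\mathbf B}}\le\kappa(\ell_{\mathbf B}+\eta).$$

In particular, advice with entrywise error at most $\eta/2$ is $\eta$-accurate.

### 3.2 Achieving Consistency and No Regret Together

#### 3.2.1 Motivating Example: A 2×2 Game

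Let $G_0$ be the game with rows $a_0,a_1$, columns $b_0,b_1$, and payoffs
$$\mathbf A=\begin{bmatrix}1/2&1\\0&1/2\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}1&0\\0&1\end{bmatrix}.$$
Row $a_0$ is dominant, so ordinary no-regret play earns $1/2$ per round against a learner, whereas $V=3/4$. Against a fixed sequence, however, the Stackelberg strategy has regret $T/4$. The optimizer must find out whether its opponent reacts.

Put $z=2\alpha(a_1)-1$ and $y=2\beta(b_1)-1$, so that $u_B=(1+zy)/2$. A natural test is to toss a coin $\xi=\pm1$, play $z=\xi$, and wait for $y$ to follow. But a learner that follows promptly accumulates negative regret, which lets it ignore the next coin for longer. Forcing $K$ responses in this way can take $r2^{\Omega(K)}$ rounds.

Our test asks for much smaller responses. It tracks the position $\pi$ that a slow gradient learner would occupy. It pushes in direction $\xi$ only until $y$ passes $\pi+\xi\delta$, where $\delta\asymp K^{-1/2}$. The learner gains only $O(\delta^2r)=O(r/K)$ from each such challenge. Ignoring a challenge for $L\asymp r/\sqrt K$ rounds costs it a larger multiple of $r/K$. It must therefore follow most of the coins, while a fixed sequence can only guess them.

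To state the test, consider any play $z_t,y_t\in[-1,1]$ and an unknown indifference point $\theta\in[-\frac12,\frac12]$. Over a run of consecutive rounds, write
$$U=\sum(z_t-\theta)y_t,\qquad Z=\sum(z_t-\theta).$$
The run is *$s$-rational* if $U\ge|Z|-s$ on each of its initial segments. Below, OGD denotes online gradient descent.

> **Test$(K,\varepsilon,s)$.** Set $M=200s/\varepsilon$, $\ \delta=\varepsilon/(30\sqrt K)$, $\ L=\lceil1200s/(\varepsilon\sqrt K)\rceil$ and $n_0=\lceil8KL/\varepsilon\rceil$.
>
> 1. *Calibrate.* For $n_0$ rounds, choose $z_t$ by OGD on $[-1,1]$ with losses $z\mapsto zy_t$. Let $\hat\theta$ be the average of these $z_t$, clipped to $[-\frac12,\frac12]$.
> 2. *Challenge.* For blocks $j=1,\dots,K$:
>    - Let $\pi_j=\hat Z/M$, where $\hat Z$ is the sum of $z_t-\hat\theta$ over the earlier blocks. Draw a fair sign $\xi_j$.
>    - For $L$ rounds play $z_t=\hat\theta+\xi_jw_t$. Choose $w_t$ by a fresh OGD on $[0,\frac12]$ with losses $w\mapsto wg_t$, where $g_t=\xi_j(y_t-\pi_j)-\delta$.
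>    - Record a *hit* if $\xi_j(\bar y_j-\pi_j)>0$, where $\bar y_j$ is the block average of $y_t$.
> 3. The opponent *passes* if there are at least $3K/4$ hits.
>
> With a simulator, instead take $w_t=\frac12$ if the predicted $g_t$ is negative, and $w_t=0$ otherwise.

**Lemma 3.2.** *Let $K\ge1$, $\varepsilon\in(0,1]$ and $s\ge10^6K^{3/2}/\varepsilon^4$. The test lasts $O(s\sqrt K/\varepsilon^2)$ rounds, and:*

*(a) every fixed sequence $(y_t)$ passes with probability at most $e^{-K/8}$;*

*(b) every $s$-rational run passes, and has $U\le\varepsilon s$ over the whole test.*

*With a simulator, $s\ge10^6\sqrt K/\varepsilon^4$ suffices, and only (b) requires the simulator to be exact.*

The bound $U\le\varepsilon s$ says that the learner leaves the test with almost no additional negative regret. The test can therefore be repeated.

#### 3.2.2 General Games

**Theorem 3.3.** *Let $\bar r=r+k^{3/2}$. Given $\hat{\mathbf B}\in\mathfrak B_\gamma$, $r$ and $k$, a randomized polynomial-time algorithm guarantees the following.*

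*(i) **Robustness.** Against every $k$-bit opponent, whatever the advice,*
$$\mathbb E[\mathrm{Reg}_A(T)^+]=O\big(\bar r\sqrt{k+1}\big).$$

*(ii) **Consistency.** For every $\eta\ge0$, if the advice is $\eta$-accurate, then against every $r$-learner the shortfall is surely*
$$O\big(\eta T+\sqrt{\bar rT}+\bar r\sqrt{k+1}\big).$$

*If the advice includes a simulator, the same holds with $\bar r=r$, and only (ii) requires the simulator to be exact. The hidden constants are polynomial in $m/\gamma$ and independent of $|\mathcal A|$.*

For $k=0$, $r=O(\sqrt T)$ and correct advice, this gives regret $O(\sqrt T)$ and shortfall $O(T^{3/4})$. These are the rates available when each goal is pursued alone.

The two guarantees have a common reading. Against a fixed sequence, regret measures what the best fixed strategy would have gained. Against an $r$-learner with $\mathbf B\in\mathfrak B_\gamma$, no fixed strategy earns more than $VT+r/\gamma$ (see (3) in the appendix). In both cases the algorithm competes with the best fixed strategy, taking the opponent's reaction into account.

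#### 3.2.3 Inaccurate Advice Against a Learner

A real learner may be highly adaptive and also badly described by the advice. This case can be covered too, at the cost of larger constants.

**Theorem 3.4.** *Fix $\delta>0$, let $\bar r=r+k^{3/2}$, and allow constants to depend on $\delta,\gamma,|\mathcal A|,m$. There is an algorithm that satisfies Theorem 3.3(i) and has the following property. For every advice, every $\mathbf B\in\mathfrak B_\gamma$ and every $r$-learner, its shortfall is at most*
$$\delta T+O\big(\sqrt{\bar rT}+\bar r\sqrt{k+1}\big).$$
*The term $\delta T$ is absent when $\hat{\mathbf B}=\mathbf B$.*

### 3.3 Limits of Robust and Consistent Algorithms

Both regret bounds in Theorem 3.3 are tight, up to a logarithmic factor in the $k^2$ term.

**Theorem 3.5.** *There are absolute constants $c,C>0$ such that the following holds in $G_0$ for $C\sqrt T\le r\le cT$. Suppose an algorithm, given correct advice, earns at least $5T/8$ in expectation against every deterministic $r$-learner.*

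*(a) Even if the advice includes a simulator, for some advice and some $k$-bit opponent the expected regret is at least $c\min\{T,r\sqrt{k+1}\}$.*

*(b) If the advice is only a payoff matrix, some $k$-bit opponent forces expected regret at least $c\min\{T,k^2/\log^2T\}$.*

Part (a) shows that both of our ingredients are necessary. Taking $k=0$, an algorithm with regret $R=o(T)$ on all sequences fails against some learner with regret $O(R+\sqrt T)$. So a bound on $r$ must be known, in line with Handina et al. Taking $k$ large, a consistent algorithm has linear regret against some opponent. If the algorithm is deterministic, that opponent's realized play is a fixed sequence with the same effect.

The threshold for simulators is the same in every game where commitment conflicts with best responding.

**Theorem 3.6.** *Suppose $G$ has a unique Stackelberg equilibrium, which is not a Nash equilibrium. There are $c,C>0$, depending on $G$, with the following property. For $C\sqrt T\le r\le T$ and every $k$, there are a deterministic learner $\mathcal L$ with swap regret at most $r$ at all times, and a $k$-bit opponent $\mathcal O$, such that every optimizer satisfies*
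$$\mathbb E[\text{shortfall against }\mathcal L]+\mathbb E[\mathrm{Reg}_A(T)^+\text{ against }\mathcal O]\ \ge\ c\min\{T,r\sqrt k\}-Cr.$$

Applying this to an optimizer that holds $\mathbf B$ and the simulator of $\mathcal L$, and combining with Theorem 3.3, gives a sharp threshold.

**Corollary 3.7.** *Let $G$ be such a game, with $\mathbf B\in\mathfrak B_\gamma$, and let $C\sqrt T\le r=o(T)$. With simulator advice, $o(T)$ regret against all $k$-bit opponents and $o(T)$ shortfall under correct advice are simultaneously achievable if and only if $k=o\big((T/r)^2\big)$.*

## 4 CONCLUSION

A regret bound obliges a learner to react, and an optimizer can verify this reaction cheaply. As a result, a no-regret algorithm can earn the Stackelberg value without a loss in either rate. The conflict between the two goals returns when the regret bound is unknown, or when robustness is demanded against opponents adaptive enough to imitate a learner. We have identified how much adaptivity this takes for each form of advice.

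## References

- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- R. Arora, M. Dinitz, T. Marinov, M. Mohri. Policy regret in repeated games. NeurIPS, 2018.
- A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.
- W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? NeurIPS, 2023.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- T. Handina, T. Li, K. Panaganti, E. Mazumdar, A. Wierman. Leveraging machine-learned advice in strategic interactions with no-regret learners. AISTATS, 2026. arXiv:2606.10261.
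- A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.
- I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. IEEE Trans. Inf. Theory, 2020.
- T. Li, T. Handina, S. Ren, A. Wierman. Safe exploitative play with untrusted type beliefs. NeurIPS, 2024.
- T. Lin, Y. Chen. Generalized principal-agent problem with a learning agent. ICLR, 2025.
- T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML, 2018.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: regret minimization versus minimax play. arXiv:2502.11673, 2025.
- R. Powers, Y. Shoham. New criteria and a new algorithm for learning in multi-agent systems. NeurIPS, 2004.
- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
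- B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.
- Y. Zhang, Y.-A. Ma, E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix

**Limitations and Future Directions.** Our algorithms take $k$ as an input, and their absolute constants are large. The constants in Theorem 3.4 are not polynomial. A $\log^2T$ gap remains in Theorem 3.5(b). Our algorithm is not itself an $r$-learner, since its guarantee concerns opponents of limited adaptivity. We leave open what two players using such tests can achieve against each other.

## A Proof details

We use the following standard deterministic algorithms. Each bound holds on every initial segment of play.

- Hedge with $n$ actions, tuned for $T$ rounds, has regret at most $\sqrt{T\ln n}$ (Cesa-Bianchi and Lugosi, 2006).
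- OGD on an interval of length $D$, tuned for $L$ linear losses with slopes at most $G$ in absolute value, has regret at most $DG\sqrt L$ (Zinkevich, 2003). The test uses $G=1$ in step 1 and $G=2$ in step 2.
- The algorithm of Blum and Mansour (2007), tuned for $J$ rounds, has swap regret $O(m\sqrt{J\log m})$.
- AdaHedge with two experts and losses in $[0,1]$ has regret at most $2\sqrt{\mathcal V}+3$. Here $\mathcal V$ is the sum over rounds of the variance of the loss under the algorithm's weights (de Rooij et al., 2014, Theorem 6).

### A.1 Proof of Lemma 3.2

Under either hypothesis on $s$, we have $L\le1201s/(\varepsilon\sqrt K)$ and $n_0\le9KL/\varepsilon$. This gives the bound on the length, and also $2\sqrt{n_0}\le\varepsilon s/4$. The stronger hypothesis further gives $K\sqrt L\le\varepsilon s/8$.

**(a)** For a fixed sequence, $\bar y_j-\pi_j$ is determined before $\xi_j$ is drawn. Each block is therefore a hit with conditional probability at most $\frac12$. The Azuma–Hoeffding inequality gives the bound $e^{-K/8}$.

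**(b)** *Calibration.* Let $U^0,Z^0$ be the sums over step 1. Comparing OGD with the point $\theta$ gives $U^0\le2\sqrt{n_0}\le\varepsilon s/4$. Rationality then gives $|Z^0|\le2s$, so
$$|\hat\theta-\theta|\le2s/n_0\le\varepsilon s/(4KL).$$
On an initial segment of step 2, let $\hat U,\hat Z$ be the sums computed with $\hat\theta$ in place of $\theta$. Each differs from the corresponding true sum by at most $\varepsilon s/4$. Rationality of the whole run gives
$$\hat U\ \ge\ |\hat Z|-|Z^0|-U^0-s-\varepsilon s/2\ \ge\ |\hat Z|-4s.\tag{1}$$

*A potential.* Let $\Phi=\hat U-\hat Z^2/(2M)$. Over an initial segment of block $j$, with $v=\sum w_t$, the potential changes by
$$\sum w_t\xi_j(y_t-\pi_j)-\frac{v^2}{2M}\ =\ \sum w_tg_t+\delta v-\frac{v^2}{2M}\ \le\ \sum w_tg_t+\frac{\varepsilon s}{9K},$$
because $\delta^2M/2=\varepsilon s/(9K)$.

Suppose $|\hat Z|\le10s$ at the start of the block. Then $|\pi_j|\le1/20$ and $|g_t|\le2$, so OGD ensures
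$$\sum w_tg_t\le\min\Big\{0,\tfrac12\sum g_t\Big\}+\sqrt L.$$
With an exact simulator, this holds without the term $\sqrt L$. In both cases the potential changes by at most
$$\min\Big\{0,\tfrac12\sum g_t\Big\}+\frac{\varepsilon s}{4K}.\tag{2}$$

*Bounding $\hat Z$.* We show by induction on rounds that $|\hat Z|\le10s$. If this holds in all earlier rounds, then (2) gives $\Phi\le\varepsilon s/4$ in the current round. Also $|\hat Z|\le10s+\frac12\le M$, so (1) gives $\Phi\ge|\hat Z|/2-4s$. Hence $|\hat Z|\le8.5s$. In particular, $-4s\le\Phi\le\varepsilon s/4$ throughout.

*Counting misses.* A block that is not a hit has $\frac12\sum g_t\le-\delta L/2\le-20s/K$. If there are $X$ such blocks, (2) gives
$$-4s\le s/4-20sX/K.$$
Thus $X<K/4$, and the opponent passes.

At the end, $\hat U=\Phi+\hat Z^2/(2M)\le\varepsilon s/2$. Adding $U^0$ and the calibration error gives $U\le\varepsilon s$. ∎

### A.2 Reduction to One Dimension

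Set
$$\omega=\frac{\gamma^6}{432m^3},\qquad\mu=\frac{\omega}{4\kappa},\qquad\eta_0=\frac{\omega}{4\kappa^2}.$$

**Lemma A.1.** *Suppose $\hat{\mathbf B}\in\mathfrak B_\gamma$ has at least two inducible actions, and let $b$ be one of them. In expected polynomial time one can compute an affine map $\alpha:[-1,1]\to\Delta(\mathcal A)$ with the following property. If the advice is $\eta_0$-accurate, there are $c\ne b$, $\sigma\in[\mu,1]$ and $|\theta|\le\frac12$ such that, for all $z$ and all $e\neq b$,*
$$u_B(\alpha(z),b)-u_B(\alpha(z),c)=2\sigma(z-\theta),\qquad u_B(\alpha(z),e)\le u_B(\alpha(z),c).$$

*Proof.* We first work with the predicted utilities $\hat u$. Let $\mathcal C$ be the set of inducible actions other than $b$. For $c\in\mathcal C$, put
$$h_c=\hat u(\cdot,c)-\hat u(\cdot,b),\qquad g_c=-h_c(\alpha^b)\in[\gamma,1],\qquad f_c=h_c/g_c.$$
Every $f_c$ equals $-1$ at $\alpha^b$. If $c\ne e$ and $g_c\le g_e$, then at $\alpha^c$ we have $h_c>0$, and so $f_c-f_e\ge(h_c-h_e)/g_e\ge\gamma$.

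Fix $c_0\in\mathcal C$. Draw independent $t_c$ uniformly from $[0,\gamma/(4m)]$, and set
$$q=\Big(1-\frac\gamma4\Big)\alpha^{c_0}+\sum_{c\in\mathcal C}t_c\alpha^c+\Big(\frac\gamma4-\sum_{c\in\mathcal C}t_c\Big)\alpha^b.$$
For each pair, $(f_c-f_e)(q)$ has slope at least $\gamma$ in absolute value in one of these variables. It therefore lies within $\zeta=\gamma^2/(4m^3)$ of zero with probability at most $2/m^2$. With probability at least $1/m$, all pairs are $\zeta$-separated at $q$. Resample until they are.

Let $c$ maximize $f_c(q)$, and call the maximum $F$. Since $h_{c_0}(q)\ge\gamma/2$, we have $F\in[\gamma/2,1/\gamma]$. Consider the segment $\alpha^b+\lambda(q-\alpha^b)$ for $\lambda\in[0,1]$. Along it, $h_c$ rises with slope at least $\gamma$, from at most $-\gamma$ to at least $\gamma^2/2$. It vanishes at $\lambda^*=1/(1+F)\ge\gamma/2$. At that point, every other $e\in\mathcal C$ has
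$$h_e=g_e\lambda^*(f_e(q)-F)\le-\gamma^2\zeta/2=-6\kappa^2\omega.$$

Let $\alpha(z)$ be the point of the segment where $h_c=-\omega z$. It has $|\lambda-\lambda^*|\le\omega/\gamma$, so each $h_e$ differs from its value at $\lambda^*$ by at most $2\omega/\gamma$. Non-inducible actions have $\ell_{\hat{\mathbf B}}\ge\gamma$ everywhere. Hence, at $\alpha(z)$,
$$\ell_{\hat{\mathbf B}}(e)\ge3\kappa^2\omega\quad(e\ne b,c),\qquad\ell_{\hat{\mathbf B}}(b)=\omega(-z)^+,\qquad\ell_{\hat{\mathbf B}}(c)=\omega z^+.$$

Now suppose the advice is $\eta_0$-accurate. For $e\ne b,c$,
$$\ell_{\mathbf B}(c)\le\kappa(\omega+\eta_0)\le3\kappa\omega-\eta_0\le\ell_{\mathbf B}(e),$$
which is the second claim. The function $H(z)=\ell_{\mathbf B}(\alpha(z),c)-\ell_{\mathbf B}(\alpha(z),b)$ is affine and satisfies
$$H(1),\,-H(-1)\ \ge\ \frac\omega\kappa-2\kappa\eta_0=2\mu,\qquad|H(0)|\le\kappa\eta_0=\mu.$$
This gives the first claim. ∎

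### A.3 Proof of Theorem 3.3

We may assume $\bar r\sqrt{k+1}<T$, and in (ii) that $\eta\le\eta_0$. Otherwise the bounds are trivial. Let $(\hat\alpha,b)$ be a Stackelberg equilibrium of $(\mathbf A,\hat{\mathbf B})$, with value $\hat V$. The action $b$ is inducible.

**The predicted value.** For every pair $(\alpha,e)$,
$$u_A(\alpha,e)\le\hat V+\ell_{\hat{\mathbf B}}(\alpha,e)/\gamma.\tag{3}$$
This is trivial if $\lambda=\ell_{\hat{\mathbf B}}(\alpha,e)/\gamma\ge1$. Otherwise $e$ is inducible and is a predicted best response to $(1-\lambda)\alpha+\lambda\alpha^e$, which proves (3). Applying (3) to a true Stackelberg equilibrium gives $\hat V\ge V-\kappa\eta/\gamma$.

Accuracy also implies the following. Whenever $b$ beats all other actions by $\zeta\ge0$ under $\hat{\mathbf B}$, its advantage over each of them under $\mathbf B$ is at least
$$\zeta/\kappa-2\kappa\eta.\tag{4}$$

**One inducible action.** If $b$ is the only inducible action, run Hedge. Claim (i) is immediate. By (4), $b$ beats all other actions by $\gamma/(2\kappa)$ everywhere, so an $r$-learner puts total weight $O(r)$ on them. Hedge then earns at least $\hat VT-O(r)$, which proves (ii).

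**The algorithm.** Otherwise, take $\alpha(\cdot)$ from Lemma A.1. Implement $z_t$ by playing $\alpha(z_t)$, and read $y_t=2\beta_t(b)-1$. Set
$$K=8(k+1),\qquad I=1+\Big\lceil\frac{\ln(T/\bar r)}{k+1}\Big\rceil,\qquad\varepsilon_i=\frac1{8i^2},\qquad s=\max\Big\{\frac{4r}\mu,\ \frac{10^6K^{3/2}}{\varepsilon_I^4}\Big\}.$$
With a simulator, replace $K^{3/2}$ by $\sqrt K$.

1. Run Test$(K,\varepsilon_i,s)$ for $i=1,\dots,I$. At the first failure, switch permanently to Hedge.
2. If all tests are passed, play $\alpha_t=(1-\lambda_t)\hat\alpha+\lambda_t\alpha^b$ with $\lambda_t=D_{t-1}/T$. Here $D_t$ is the sum of $d_\tau=1-\beta_\tau(b)$ over the rounds $\tau\le t$ of this phase.

We have $I\le2+\ln(T/\bar r)/(k+1)$, $k<T$, and $\ln^8T=O(\sqrt T)=O(r)$. Hence $s=O(\bar r)$ in both versions. Test $i$ has a fixed length $n_i=O(\bar r\sqrt{k+1}\,i^4)$, and
$$\sum_{i\le I}n_i=O\big(\bar r\sqrt{k+1}+\bar r\ln^5(T/\bar r)\big)=O\big(\bar r\sqrt{k+1}+\sqrt{\bar rT}\big).\tag{5}$$

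**Robustness.** Let $E_i$ be the event that the first $i$ tests are passed. It is determined by the optimizer's coins and the opponent's sequence. For a fixed sequence, Lemma 3.2(a) gives $\Pr[E_i]\le e^{-i(k+1)}$.

For a $k$-bit opponent, condition on the coins, bound the law of the sequence by $2^kQ$, and exchange the order of integration. This gives
$$\Pr[E_i]\le2^ke^{-i(k+1)}\le e^{-(i-1)(k+1)}.$$
The regret is at most $r$ plus the number of rounds not played by Hedge. Therefore
$$\mathbb E[\mathrm{Reg}_A(T)^+]\le r+n_1+\sum_{i=2}^In_ie^{-(i-2)}+Te^{-(I-1)(k+1)}=O\big(\bar r\sqrt{k+1}\big).$$

**Consistency.** During the tests, measure the learner's payoffs relative to the average of the payoffs of $b$ and $c$. By Lemma A.1, the learner earns at most $\sigma U$, while $b$ and $c$ earn $\sigma Z$ and $-\sigma Z$. Thus $\sigma(|Z|-U)\le r$, and the testing phase as a whole is $(s/4)$-rational.

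Suppose that $U\le s/4$ when a test begins. Then $|Z|\le s/2$. The sums $U',Z'$ over any initial segment of that test satisfy
$$U'\ge|Z+Z'|-s/4-U\ge|Z'|-s.$$
By Lemma 3.2(b), the test is passed and adds at most $\varepsilon_is$ to $U$. Since $\sum_i\varepsilon_i<\frac14$, induction shows that all tests are passed.

At the end of testing, the learner's payoff exceeds that of $b$ by at most $\sigma(U-Z)\le s$. Its regret against $b$ over phase 2 is therefore at most $r+s$. In that phase, (4) applies with $\zeta=\gamma\lambda_t$. Write $D=D_T$, and note that $\sum d_tD_{t-1}\ge(D^2-D)/2$. We obtain
$$r+s\ \ge\ \sum_td_t\Big(\frac{\gamma D_{t-1}}{\kappa T}-2\kappa\eta\Big)\ \ge\ \frac{\gamma(D^2-D)}{2\kappa T}-2\kappa\eta D.$$
Hence $D=O(\eta T+\sqrt{\bar rT})$.

Each round of phase 2 pays at least $\hat V-\lambda_t-d_t$. The shortfall is thus at most $(V-\hat V)T+\sum_in_i+2D$, and (5) proves (ii). If the horizon ends during testing, (5) alone bounds the shortfall. ∎

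### A.4 Proof of Theorem 3.4

Fix a small $\varepsilon>0$ and a finite $\varepsilon$-net of $\Delta(\mathcal A)$ in the $\ell_1$ norm. Following Brown et al. (2023), play each net point $x$ in turn for $\lceil(r+\tau)/\varepsilon\rceil$ rounds, where $\tau$ is the time already elapsed. This survey has a fixed length $\tau^*=O(r)$. Let $\bar\beta_x$ be the average response to $x$.

Call $\mathbf B'\in\mathfrak B_\gamma$ *compatible* if
$$\sum_b\bar\beta_x(b)\,\ell_{\mathbf B'}(x,b)\le\varepsilon\quad\text{for every net point }x.$$
An $r$-learner has regret at most $r+\tau$ on any interval starting in round $\tau+1$. Its true matrix is therefore compatible.

We claim that any compatible $\mathbf B'$ is $3\varepsilon$-accurate for any compatible $\mathbf B$. Fix $(\alpha,b)$ and put $\lambda=(\ell_{\mathbf B}(\alpha,b)+3\varepsilon)/\gamma$. By symmetry, it suffices to show $\ell_{\mathbf B'}(\alpha,b)\le3\lambda$. This is trivial if $\lambda\ge1$.

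Otherwise $b$ is inducible under $\mathbf B$. Under that matrix it beats all other actions by $3\varepsilon$ at $(1-\lambda)\alpha+\lambda\alpha^b$, and hence by $2\varepsilon$ at a net point $x$ within distance $\varepsilon$. Compatibility of $\mathbf B$ gives $\bar\beta_x(b)\ge\frac12$. Compatibility of $\mathbf B'$ then gives $\ell_{\mathbf B'}(x,b)\le2\varepsilon$. Since $\ell_{\mathbf B'}(\cdot,b)$ is 1-Lipschitz,
$$\ell_{\mathbf B'}(\alpha,b)\le2\varepsilon+\|x-\alpha\|_1\le3\varepsilon+2\lambda\le3\lambda.$$

After the survey, choose $\mathbf B'=\hat{\mathbf B}$ if it is compatible, and otherwise any compatible matrix. If there is none, run Hedge. If there is one, run the algorithm of Theorem 3.3 on the remaining rounds, with advice $\mathbf B'$ and bound $r+\tau^*$.

The robustness proof is unchanged. The test lengths do not depend on $\mathbf B'$, and a fixed sequence determines $\mathbf B'$ before any coin is tossed. The consistency proof uses only the learner's regret along the realized play, so it applies with $\eta=3\varepsilon$. Choose $\varepsilon$ so that the resulting term $O(\varepsilon T)$ is at most $\delta T$. If $\hat{\mathbf B}=\mathbf B$, then $\mathbf B'=\mathbf B$ and $\eta=0$. ∎

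### A.5 A Learner with Few Trajectories

**Lemma A.2.** *For every game there is a constant $C_1$ with the following property. For $1\le J\le n$, some deterministic $n$-round strategy of Player B has at most $|\mathcal A|^{J-1}$ possible output sequences, and has swap regret at most $C_1n/\sqrt J$ at all times.*

*Proof.* Divide time into at most $J$ batches of length $L=\lceil n/J\rceil$. In batch $j$, play the output $\beta_j$ of the Blum–Mansour algorithm on a fictitious history of pure actions $a_1,\dots,a_{j-1}$. Let $\bar\alpha_j$ be the optimizer's average strategy in the batch. Choose $a_j$ to minimize the Frobenius norm of
$$R_j=\sum_{i\le j}(\bar\alpha_i-\mathbf e_{a_i})\beta_i^\top.$$
A random choice $a_j\sim\bar\alpha_j$ would increase $\|R\|_F^2$ by at most 1 in expectation. Hence $\|R_j\|_F^2\le j$.

The swap regret on the batch averages thus exceeds that on the fictitious history by at most $\sqrt{|\mathcal A|mJ}$. Multiplying by $L$, and adding $L$ for an incomplete batch, gives the bound. ∎

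### A.6 Proof of Theorem 3.5

In $G_0$, write $W_t=\sum_{\tau\le t}\alpha_\tau(a_1)$, so that $\mathrm{Reg}_A(T)=W_T/2$.

For $1\le n\le T/8$, an *opening* is a $k$-bit strategy for the first $n$ rounds with the following property. Against the given algorithm, with probability at least $15/16$, it keeps $\mathrm{Reg}_B\le r/2-1$ throughout those rounds.

**An opening forces regret $n/64$.** Let $\mathcal O$ play the opening and then $b_0$ forever. This opponent is $k$-bit. Let $\mathcal L$ follow $\mathcal O$ until $\mathrm{Reg}_B$ first exceeds $r/2-1$, and then start Hedge. For $C\ge2$, it is a mixture of deterministic $r$-learners. Give the algorithm the correct advice for $\mathcal L$ in both interactions.

The event $X$ that the threshold is crossed has the same probability against $\mathcal O$ and $\mathcal L$. Outside $X$, the optimizer earns at most $(n+T)/2\le9T/16$. Earning $5T/8$ against $\mathcal L$ therefore requires $\Pr[X]\ge1/7$.

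Against $\mathcal O$, suppose the opening succeeds and $W_T\le n/2$. Then $b_0$ is best in hindsight at every time $t\ge n$, and the regret against $b_0$ is constant after round $n$. So $X$ does not occur. It follows that
$$\Pr[W_T>n/2]\ge\tfrac17-\tfrac1{16}>\tfrac1{16},$$
and the expected regret against $\mathcal O$ is at least $n/64$.

**(a)** Apply Lemma A.2 with
$$n=\big\lfloor\min\{T/8,\ r\sqrt{k+1}/(4C_1)\}\big\rfloor,\qquad J=\min\{n,k+1\}.$$
The regret is at most $\max\{r/4,C_1\sqrt T\}\le r/2-1$ when $C$ is large, so this strategy is an opening. It is deterministic and does not depend on the algorithm. Hence $\mathcal L$ has an exact simulator, which can be supplied as advice.

**(b)** We construct an opening of length $n$ that uses $O(\sqrt n\log T)$ bits. It updates a base strategy only about $\sqrt n$ times, and pays for this delay by slightly biasing its random moves toward the optimizer's expected play.

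Use the coordinates $z,y$ of Section 3.2.1, in which $2\,\mathrm{Reg}_B=|\sum z_t|-\sum z_ty_t$. The opening plays $y_t\in\{\pm1\}$. Let $g_t\in[-1,1]$ be the conditional mean of $z_t$ given $z_{<t}$, when the algorithm is run against the fixed sequence $y_{<t}$. This is a function of the history. It is also the conditional mean of $z_t$ against any opponent whose moves depend only on the history and independent coins.

*Construction.* Use blocks of length $L=\lceil\sqrt n\rceil$. Run AdaHedge across blocks on the experts $\pm1$, with losses $(1\mp\sum_{\text{block}}g_t/L)/2$. Let $p_t\in[-1,1]$ be the mean of its distribution in the block containing $t$. Put
$$v_t=(1-p_t^2)g_t^2,\qquad S_t=\sum_{\tau\le t}v_\tau,\qquad\nu_t=2\sqrt{\frac{L}{S_t+16L}}\le\frac12.$$
Play $y_t=y$ with probability
$$\frac{1+p_ty}{2}\,\big(1+\nu_tg_t(y-p_t)\big).$$
The conditional mean of $y_t$ is then $q_t=p_t+\nu_t(1-p_t^2)g_t$.

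*Regret.* Treat an incomplete block as the last block. The AdaHedge bound and Cauchy–Schwarz give, for sums up to any time $t$,
$$\Big|\sum g_\tau\Big|-\sum p_\tau g_\tau\le2\sqrt{LS_t}+6L.$$
The bias gains $\sum\nu_\tau v_\tau\ge\nu_tS_t\ge2\sqrt{LS_t}-8L$. Hence
$$\Big|\sum g_\tau\Big|-\sum q_\tau g_\tau\le14L.$$
The sums of $z_t-g_t$ and of $z_ty_t-g_tq_t$ are martingales with variance at most $n$. By Kolmogorov's inequality, both stay within $8\sqrt n$ with probability at least $31/32$. On that event, $\mathrm{Reg}_B\le22\sqrt n\le r/2-1$ throughout.

*Adaptivity.* Let $\Lambda_t=\prod_{\tau\le t}(1+\nu_\tau g_\tau(y_\tau-p_\tau))$. Its $t$-th factor is at most 2 and has conditional mean $1+\nu_t^2v_t$. Moreover,
$$\sum_t\nu_t^2v_t=4L\sum_t\frac{v_t}{S_t+16L}\le4L\ln(n+1).$$
By Ville's inequality, $\Lambda_t$ ever exceeds $32(n+1)^{4L}$ with probability at most $1/32$. Modify the strategy so that it sets $\nu_t=0$ after this happens. The total failure probability is now at most $1/16$, and $\Lambda_n\le64(n+1)^{4L}$ on every history.

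Define $Q$ independently across blocks, giving a block of length $l$ with $h$ plus signs the probability $1/\big((l+1)\binom lh\big)$. Any i.i.d. law gives that block probability at most $1/\binom lh$, and there are at most $L$ blocks. So, against any deterministic optimizer,
$$\Pr[y_1,\dots,y_n]=\Lambda_n\prod_t\frac{1+p_ty_t}{2}\le64(n+1)^{5L}\,Q(y_1,\dots,y_n).$$
The strategy is therefore $k$-bit whenever $k\ge16\sqrt n\log_2T$. Take
$$n=\big\lfloor\min\{T/8,\ (k/(16\log_2T))^2\}\big\rfloor.$$
If this is zero, the claim already follows from (a). ∎

### A.7 Proof of Theorem 3.6

Let $P$ be the polytope of distributions $\varphi$ on $\mathcal A\times\mathcal B$ under which the learner has no swap regret. Each $\varphi\in P$ is a mixture of pairs $(\alpha,b)$ in which $b$ is a best response to $\alpha$. Hence $u_A(\varphi)\le V$, with equality only at the unique Stackelberg equilibrium. At that equilibrium, the optimizer's per-round regret $\rho(\varphi)$ is positive. By compactness, there is $c_0>0$ such that
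$$V-u_A\ge0\qquad\text{and}\qquad V-u_A+\rho^+\ge c_0\qquad\text{on }P.$$

Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. If the learner has swap regret at most $r$ on an interval of length $l$, the empirical distribution of that interval is therefore within $O(r/l)$ of $P$. Both functions above are Lipschitz. So, on any such interval,
$$\text{shortfall}\ge-O(r),\qquad\text{shortfall}+\mathrm{Reg}_A^+\ge c_0l-O(r).\tag{6}$$

The hypothesis implies $|\mathcal A|\ge2$. Put
$$n=\big\lfloor\min\{T,\ c_1r\sqrt{k+1}\}\big\rfloor,\qquad J=\min\big\{n,\ 1+\lfloor k/\log_2|\mathcal A|\rfloor\big\}.$$
For small $c_1$ and large $C$, the strategy of Lemma A.2 has swap regret at most $r/2$, and it has at most $2^k$ output sequences. Both $\mathcal L$ and $\mathcal O$ follow it for $n$ rounds.

Afterwards, $\mathcal L$ starts a fresh Blum–Mansour algorithm, with swap regret at most $r/2$. The opponent $\mathcal O$ instead repeats the average of its first $n$ strategies. This creates no additional output sequences, so $\mathcal O$ is $k$-bit. It also ensures $\mathrm{Reg}_A(T)\ge\mathrm{Reg}_A(n)$, because the optimizer's best action in hindsight at time $n$ is a best response to that average.

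The first $n$ rounds have the same law in both interactions. Apply the second inequality of (6) to those rounds, and the first inequality to the remaining rounds against $\mathcal L$. Adding the two and taking expectations gives the lower bound $c_0n-O(r)$, as claimed. ∎
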